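# Single-Threshold Policies for Visibility-Aware Epidemics by Direct Comparison

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eshghi, Sarkar, and Venkatesh introduced a mean-field model in which an attacker mixes a visible, self-propagating malware variant with an invisible, passive one. They proved that, for increasing concave efficacy and increasing convex visibility cost, an optimal attacker spreads only the first variant up to some time and only the second afterwards. We give a short proof that does not use the Maximum Principle. Each control is compared with the threshold policy that has the same time-integral of visible nodes. That policy has infected at least as many nodes at every instant, and its total visibility cost is no larger. Concavity of the efficacy is not needed, and existence of an optimal control follows as well. The same proof covers their halting model with linear visibility cost. A different choice of threshold covers their affine and sigmoid adaptive defenses, where there is no halting and no explicit visibility cost.

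## I. Introduction

Malware that propagates by itself generates traffic, and that traffic can expose it. A defender who wants to anticipate an attack therefore needs to know how an attacker would balance reach against concealment. Eshghi, Sarkar, and Venkatesh [1] answered this question for a homogeneously mixing population: the attacker's optimal behavior is described by a single switching time.

Their proof follows the switching functions of Pontryagin's Maximum Principle backward from the terminal time through a sequence of cases, and it is reworked for each variation of the model. We derive the same conclusions from one comparison of scalar differential equations.

### A. Problem Description

The SGZP model of [1] has four kinds of nodes.

1) *Germinators* (G) form a fixed fraction of the network and carry out the attacker's control.
2) *Susceptibles* (S) are uninfected.
3) *Zombies* (Z) are infected and visible, and they turn the susceptibles they meet into zombies.
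4) *Passives* (P) are infected, but they are invisible and infect no one.

A germinator that meets a susceptible may make it a zombie, make it a passive, or do nothing. The attacker earns an *efficacy* $f(Z+P)$ and pays a *visibility cost* $g(Z)$ per unit time. In the *halting* variation, germinators may also turn zombies into passives. In the *adaptive defense* variation, the contact rate depends on $Z$, and this dependence takes the place of $g$.

### B. Results

We prove that optimal controls exist and are threshold policies in each of the three settings of [1]:

- no halting, with $g$ increasing and convex (Theorem 2, the main theorem);
- halting, with $g$ increasing and linear, where the halting control is arbitrary if zombies never appear (Theorem 3);
- adaptive defense without halting, with $g\equiv0$, provided that the infection pressure is a single-peaked function of $Z$, as it is for constant, affine, and sigmoid contact rates (Theorem 4).

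In the first two settings the switch comes strictly before the terminal time, as in [1]. Throughout, $f$ is continuous, strictly increasing, and locally Lipschitz on $(0,1)$. It need not be concave.

The idea is to use cumulative infection pressure as a clock. On that clock, a threshold policy first makes $Z$ grow as fast as possible and then as slowly as possible. Its graph therefore crosses the graph of any other control at most once (Theorem 1). The intermediate value theorem and one integration by parts then show that some threshold policy is at least as good as the given control. We need no co-states and no separate treatment of singular controls.

## II. Literature Review

The closest work is [1], to which the models and the threshold statements are due. We know of no other proof of those statements. Switching-function analysis is also used for optimal patching [2] and for minimum-time epidemic control [3], [4].

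Direct comparisons of policies appear in other epidemic problems, including the minimization of peak prevalence [5] and of total incidence [6]. The principle of spending a fixed budget as early as possible underlies the threshold forwarding policies of Altman, Başar, and De Pellegrini [7]. The present problem has no prescribed budget, so one must find the right quantity to hold fixed. For a constant contact rate, that quantity is $\int_0^T Z\,dt$.

Our tools are classical. Cumulative infection pressure is the variable in Sellke's construction of stochastic epidemics [8]. Comparing travel times along planar paths is in the spirit of Miele's method [9]; see [10], [11] for path comparisons in SIR models. The passage from a single crossing and equal integrals to ordered partial integrals is the cut criterion of Karlin and Novikoff [12]. Our estimate of the visibility cost is the standard argument for the majorization inequality of Hardy, Littlewood, and Pólya [13]. The contribution here is to combine these tools for the SGZP model. The proofs below are self-contained and use no result of [1].

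## III. System Model and Objective Formulation

Fix $T>0$, $\gamma>0$, and initial fractions $S_0>0$, $G>0$, $Z_0\ge0$, $P_0\ge0$ with sum $1$. All three models are instances of

$$\dot S=-\beta S\,[G(u_Z+u_P)+\gamma Z],\tag{1a}$$

$$\dot Z=\beta\,[GSu_Z+\gamma ZS-\pi GZu_h],\tag{1b}$$

$$\dot P=\beta G\,[Su_P+\pi Zu_h].\tag{1c}$$

A *control* is a piecewise continuous function $u=(u_Z,u_P,u_h)$ with

$$u_Z\ge0,\qquad u_P\ge0,\qquad u_Z+u_P\le1,\qquad 0\le u_h\le1.$$

Controls that differ at finitely many instants have the same trajectory, and we identify them. Relations involving controls or derivatives are understood up to finitely many points.

### A. SGZP model with no halting

Here $\beta>0$ is constant and $\pi=0$, so $u_h$ plays no role.

### B. SGZP model with halting

Here $\beta>0$ is constant and $0<\pi\le1$.

### C. SGZP model with no halting and adaptive defense

Here $\pi=0$, and $\beta=\beta(Z)$ is positive and continuously differentiable on $[0,1-G]$. We assume that the *infection pressure*

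$$v(Z):=\beta(Z)\,(G+\gamma Z)$$

is *single-peaked*: for some $\zeta\in[0,1-G]$, it is strictly increasing on $[0,\zeta]$ and strictly decreasing on $[\zeta,1-G]$.

The contact rates considered in [1] are $\beta_{\max}-aZ$, with $0\le a\le\beta_{\max}$, and $\beta_0/(1+e^{\alpha(Z-Z_{th})})$. Both are positive and log-concave on $[0,1-G]$. Hence $\log v$ is strictly concave, and the assumption holds for both.

### D. Key observations

The right side of (1) is locally Lipschitz in the state. Since $\dot S$ is a multiple of $S$, we have $S>0$. Since $\dot Z$ is a multiple of $Z$ plus a nonnegative term, we have $Z\ge0$, and $Z$ stays positive once it is positive. Thus $\dot P\ge0$. As $S+Z+P$ is constant,

$$S+Z\le N:=S_0+Z_0.$$

In particular, solutions are unique, bounded, and defined for as long as the control is.

With $v(Z)=\beta\,(G+\gamma Z)$ in every model, define the *clock*

$$y(t):=\int_0^t v(Z(s))\,ds,\qquad Y:=y(T).$$

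The function $v$ lies between two positive constants, so we may use $y$ as the independent variable. Let $z(y)$ be the zombie fraction when the clock reads $y$. That reading occurs at time

$$\tau(y)=\int_0^y\frac{d\eta}{v(z(\eta))}.\tag{2}$$

By (1a), the time derivative of $\log(Se^{y})$ is $\beta G(1-u_Z-u_P)\ge0$. Therefore

$$S\ge S_0e^{-y},\quad\text{with equality throughout if and only if }u_Z+u_P\equiv1.\tag{3}$$

By (1b),

$$z'=\frac{GSu_Z+\gamma zS-\pi Gzu_h}{G+\gamma z}.$$

Using $S_0e^{-y}\le S\le N-z$, we obtain two bounds that involve only $y$ and $z$:

$$\frac{z}{G+\gamma z}\,\big(\gamma S_0e^{-y}-\pi G\big)\ \le\ z'\ \le\ N-z.\tag{4}$$

The *threshold policy* with switching time $t^*\ge0$ is defined for all $t\ge0$ by

$$(u_Z,u_P,u_h)=\begin{cases}(1,0,0),&t<t^*,\\(0,1,1),&t>t^*.\end{cases}$$

Let $u^\theta$ be the threshold policy that switches when its own clock reads $\theta\ge0$. We mark its associated quantities with the superscript $\theta$.

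This policy gives equality in (3). Before the switch, $u_Z=1$, $u_h=0$, and $S=N-z$, so $z^\theta$ attains the *upper* bound in (4). After the switch, $u_Z=0$, $u_h=1$, and $S=S_0e^{-y}$, so $z^\theta$ attains the *lower* bound. By continuous dependence on initial data, $z^\theta(y)$ is continuous in $(\theta,y)$.

**Theorem 1.** *In each of the three models, for any control and any $\theta\in[0,Y]$, the difference $d=z-z^\theta$ is nonpositive on $[0,\theta]$, and $\operatorname{sgn}d$ is nondecreasing on $[\theta,Y]$. In particular, $z\ge z^0$ on $[0,Y]$.*

*Proof.* On $[0,\theta]$, (4) gives $d'\le-d$. So $e^yd$ is nonincreasing, and it starts at $0$. On $[\theta,Y]$, (4) gives

$$d'\ge q\,d,\qquad q:=\frac{G(\gamma S_0e^{-y}-\pi G)}{(G+\gamma z)(G+\gamma z^\theta)}.$$

So $d(y)\exp(-\int_\theta^y q)$ is nondecreasing there. The last assertion is the case $\theta=0$, since $d(0)=0$. ∎

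### E. Utility function

The utility of a control is

$$J(u)=\int_0^T\big[f(Z+P)-g(Z)\big]\,dt.$$

We assume that $f$ is continuous and strictly increasing on $[0,1]$ and locally Lipschitz on $(0,1)$. This includes the increasing concave functions of [1]. For $g$ we follow [1]:

- *No halting:* $g$ is convex and differentiable on $[0,1]$, with $g'>0$ on $(0,1]$.
- *Halting:* $g(Z)=k_gZ$, with $k_g>0$.
- *Adaptive defense:* $g\equiv0$.

In the first two models, under every control,

$$t\mapsto g'(Z(t))\ \text{ is nondecreasing.}\tag{5}$$

Indeed, without halting both $Z$ and $g'$ are nondecreasing, and with halting $g'$ is constant.

### F. Problem statement

*For each model, determine the form of the controls that maximize $J$.*

## IV. Structural Results

Theorems 2 and 3 carry the same numbers as their counterparts in [1]. They are proved together in §IV-D. Theorem 4 is proved in the Appendix.

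### A. Results for the no halting model

**Theorem 2.** *Under the assumptions of §III-A and §III-E, an optimal control exists. For every optimal control there is a $t^*\in[0,T)$ such that $(u_Z,u_P)=(1,0)$ on $[0,t^*)$ and $(u_Z,u_P)=(0,1)$ on $(t^*,T)$.*

### B. Results for the halting model

**Theorem 3.** *Under the assumptions of §III-B and §III-E, the conclusions of Theorem 2 hold. Moreover, every optimal control has $u_h=u_P$, unless $Z\equiv0$ on $[0,T]$, in which case $u_h$ is arbitrary.*

### C. Results for the adaptive defense model

**Theorem 4.** *Under the assumptions of §III-C and §III-E, the conclusions of Theorem 2 hold with $t^*\in[0,T]$.*

### D. Proof of Theorems 2 and 3

Let $u$ be any control. Steps 1–3 produce a threshold policy that is at least as good as $u$. Step 4 identifies the case of equality, and Step 5 excludes $t^*=T$.

*1) Choice of the threshold.* Since $\beta$ is constant, $v$ is strictly increasing. Theorem 1 gives $z^0\le z\le z^Y$ on $[0,Y]$, so (2) gives

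$$\tau^0(Y)\ \ge\ \tau(Y)=T\ \ge\ \tau^Y(Y).$$

By the intermediate value theorem, we can choose $\theta\in[0,Y]$ with $\tau^\theta(Y)=T$. The switching time $t^*=\tau^\theta(\theta)$ of $u^\theta$ then lies in $[0,T]$.

The derivative of $\tau-\tau^\theta$ is $1/v(z)-1/v(z^\theta)$, which has the sign of $z^\theta-z$. By Theorem 1, once this derivative is negative it stays negative. Since $\tau-\tau^\theta$ vanishes at $0$ and at $Y$, it is nonnegative in between. Passing to inverse functions,

$$E(t):=y^\theta(t)-y(t)=\beta\gamma\int_0^t(Z^\theta-Z)\,ds\ \ge\ 0\ \text{ on }[0,T],\qquad E(0)=E(T)=0.\tag{6}$$

*2) Efficacy does not decrease.* By (3) and (6), at every time in $[0,T]$,

$$S\ \ge\ S_0e^{-y}\ \ge\ S_0e^{-y^\theta}=S^\theta.\tag{7}$$

Since $Z+P=1-G-S$, it follows that $f(Z+P)\le f(Z^\theta+P^\theta)$.

*3) Total visibility cost does not increase.* Convexity of $g$ and a Stieltjes integration by parts give

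$$\int_0^T\big[g(Z)-g(Z^\theta)\big]dt\ \ge\ \int_0^T g'(Z^\theta)\,(Z-Z^\theta)\,dt=\frac1{\beta\gamma}\int_0^T E\;d\big[g'(Z^\theta)\big]\ \ge\ 0,$$

where we used (6) and (5). Together with Step 2, this proves $J(u)\le J(u^\theta)$.

*4) Existence and the case of equality.* The utility of a threshold policy is continuous in $t^*\in[0,T]$, so a best threshold policy exists. By Steps 1–3, it is optimal among all controls.

Now let $u$ be optimal, so that $J(u)=J(u^\theta)$. The two efficacy integrals are then equal. As $f$ is continuous and strictly increasing, equality holds throughout (7). Hence $u_Z+u_P\equiv1$ by (3), and $Z=Z^\theta$ by (6). Subtracting the two copies of (1b) gives

$$S\,(u_Z-u_Z^\theta)=\pi Z\,(u_h-u_h^\theta).\tag{8}$$

Before $t^*$, the left side is $\le0$ and the right side is $\ge0$. After $t^*$, these signs are reversed. So both sides vanish. Therefore $u_Z=u_Z^\theta$ and $u_P=u_P^\theta$, and $u_h=u_h^\theta$ wherever $\pi Z>0$.

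If $Z_0>0$ or $t^*>0$, then $Z>0$ on $(0,T]$. Otherwise $Z\equiv0$ and $u_h$ has no effect, which is the exception in Theorem 3.

*5) Proof that $t^*<T$.* Let bars denote the threshold policy with switching time $T$. We compare it with the threshold policy that switches at $t^*\in[T/2,T)$, written without bars. The two trajectories agree up to $t^*$.

By (4), $\dot Z\le(N-Z)v(Z)$, with equality for $\bar Z$. Separating variables gives $Z\le\bar Z$. The right derivative of $\bar Z-Z$ at $t^*$ is $\beta G(S+\pi Z)>0$, so

$$\Delta:=\int_{t^*}^T(\bar Z-Z)\,dt>0.$$

Put $m=g'(\bar Z(T/2))>0$. Let $L$ be a Lipschitz constant for $f$ on $[\bar Z(T/2),1-G]$, an interval that contains $Z+P$ and $\bar Z+\bar P$ from time $T/2$ on. Neither constant depends on $t^*$. On $[t^*,T]$, convexity and (5) give

$$g(\bar Z)-g(Z)\ge g'(Z)(\bar Z-Z)\ge m(\bar Z-Z),$$

while

$$0\le S-\bar S=S_0(e^{-y}-e^{-\bar y})\le\bar y-y\le\beta\gamma\Delta.$$

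Consequently,

$$J-\bar J\ \ge\ \big[m-L\beta\gamma\,(T-t^*)\big]\,\Delta.$$

This is positive when $t^*$ is close enough to $T$. Thus switching time $T$ is not optimal. ∎

## V. Future Directions

The authors of [1] suggest that Theorem 3 is likely to extend to halting combined with adaptive defense. For system (1) with $g\equiv0$, their utility under adaptive defense, the following example shows that such an extension needs further hypotheses.

Take $\beta(Z)=1-Z$, $\gamma=\pi=1$, $G=\frac12$, $S_0=Z_0=\frac14$, and $P_0=0$. Then $v(Z)=\frac9{16}-(Z-\frac14)^2$. Inequality (3) still holds, so every control satisfies

$$S(t)\ge\tfrac14e^{-9t/16},$$

and equality on $[0,T]$ requires $Z\equiv\frac14$. Substitution in (1) shows that $(u_Z,u_P,u_h)=(0,1,\frac12e^{-9t/16})$ attains equality. Every optimal control therefore keeps $Z\equiv\frac14$. But a threshold policy has $\dot Z(0^+)=\frac9{64}$ if $t^*>0$, and $\dot Z(0^+)=-\frac3{64}$ if $t^*=0$. So no threshold policy is optimal.

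We do not determine the optimal controls of the combined model in general. Nor do we treat halting with nonlinear convex $g$, where Steps 1 and 2 remain valid but (5) can fail.

## References

[1] S. Eshghi, S. Sarkar, and S. S. Venkatesh, "Visibility-aware optimal contagion of malware epidemics," arXiv:1507.03528, 2015.

[2] S. Eshghi, M. H. R. Khouzani, S. Sarkar, and S. S. Venkatesh, "Optimal patching in clustered malware epidemics," arXiv:1403.1639, 2014.

[3] L. Bolzoni, E. Bonacini, C. Soresina, and M. Groppi, "Time-optimal control strategies in SIR epidemic models," arXiv:1706.04447, 2017.

[4] Y. Park, J. Jang, and Y. Kim, "Vaccination in minimum time with rates depending on the state: a criterion for a single switch," arXiv:2610.23095, 2026.

[5] D. H. Morris, F. W. Rossine, J. B. Plotkin, and S. A. Levin, "Optimal, near-optimal, and robust epidemic control," *Communications Physics*, vol. 4, art. 78, 2021.

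[6] T. Britton and L. Leskelä, "Optimal intervention strategies for minimizing total incidence during an epidemic," arXiv:2202.07780, 2022.

[7] E. Altman, T. Başar, and F. De Pellegrini, "Optimal monotone forwarding policies in delay tolerant mobile ad-hoc networks," *Performance Evaluation*, vol. 67, pp. 299–317, 2010.

[8] T. Sellke, "On the asymptotic distribution of the size of a stochastic epidemic," *Journal of Applied Probability*, vol. 20, pp. 390–394, 1983.

[9] A. Miele, "Extremization of linear integrals by Green's theorem," in *Optimization Techniques*, G. Leitmann, Ed. Academic Press, 1962.

[10] D. I. Ketcheson, "Optimal control of an SIR epidemic through finite-time non-pharmaceutical intervention," arXiv:2004.08848, 2020.

[11] E. Molina and A. Rapaport, "An optimal feedback control that minimizes the epidemic peak in the SIR model under a budget constraint," *Automatica*, vol. 146, art. 110596, 2022.

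[12] S. Karlin and A. Novikoff, "Generalized convex inequalities," *Pacific Journal of Mathematics*, vol. 13, pp. 1251–1279, 1963.

[13] G. H. Hardy, J. E. Littlewood, and G. Pólya, "Some simple inequalities satisfied by convex functions," *Messenger of Mathematics*, vol. 58, pp. 145–152, 1929.

## Appendix: Proof of Theorem 4 for the Adaptive Defense Model

Let $u$ be any control. We now choose the threshold so that $z^\theta$ always lies between $z$ and the peak $\zeta$ of $v$.

Let $c$ be the first point of $[0,Y]$ at which $z\ge\zeta$, or $c=Y$ if there is none. Theorem 1 gives $z^0(c)\le z(c)\le z^c(c)$, so some $\theta\in[0,c]$ satisfies $z^\theta(c)=z(c)$. By Theorem 1 again, $z\le z^\theta$ on $[0,c]$ and $z\ge z^\theta$ on $[c,Y]$. Since $\pi=0$, the function $z^\theta$ is nondecreasing. Hence

$$z(y)\le z^\theta(y)\le z(c)\le\zeta\qquad(0\le y<c),$$

$$\zeta\le z(c)\le z^\theta(y)\le z(y)\qquad(c<y\le Y).$$

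As $v$ is single-peaked, $v(z^\theta)\ge v(z)$ on $[0,Y]$, with equality only where $z^\theta=z$.

By (2), $\tau^\theta\le\tau$ on $[0,Y]$. Thus $t^*=\tau^\theta(\theta)\le T$, and $y^\theta\ge y$ on $[0,T]$. So (7) holds, and since $g\equiv0$, we get $J(u)\le J(u^\theta)$. An optimal control therefore exists, as in Step 4.

If $u$ is optimal, equality holds throughout (7), so $u_Z+u_P\equiv1$, $S=S^\theta$, and $y=y^\theta$. Then $\tau=\tau^\theta$ on $[0,Y]$, and differentiating gives $v(z)=v(z^\theta)$. Hence $z=z^\theta$, and so $Z=Z^\theta$. Equation (8) with $\pi=0$ now gives $u_Z=u_Z^\theta$, and therefore $u_P=u_P^\theta$. ∎
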